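# Finding Minimum-Cost Flows by Word-Parallel Scaling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fastest published algorithms for the minimum-cost flow problem slow down at least linearly with the length of the input numbers, while the fastest published strongly polynomial one takes time quadratic in the number of arcs. We give a randomized algorithm that finds a minimum-cost circulation, with high probability, in $O(m\sqrt n\,(\log n+\log\log(UC))^{O(1)})$ time. Here the network has $n$ vertices, $m$ arcs, integer capacities at most $U$, and integer costs of magnitude at most $C$. The machine is a word RAM, and words of $\log(mUC)$ bits suffice.

The algorithm scales capacities and costs in a single loop and skips the scales at which nothing can happen. It solves its subproblems by running the parallel algorithm of Lee and Sidford on the bits of machine words. For small $U$ and $C$, a variant replaces the factor $\sqrt n$ by $\log(UC)$.

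## 1. Introduction

Let $G=(V,E)$ be a directed graph in which each arc $e$ has an integer *capacity* $u(e)\ge0$ and an integer *cost* $c(e)$. A *circulation* is a function $f$ on the arcs such that $0\le f\le u$ and inflow equals outflow at every vertex. The *minimum-cost circulation problem* asks for a circulation that minimizes $\sum_e c(e)f(e)$.

We write $n=|V|$ and $m=|E|$, and we let $U,C\ge4$ bound the capacities and the absolute values of the costs. We assume that $G$ has no loops, parallel arcs, or isolated vertices. Logarithms without a subscript are binary. The notation $\tilde O$ hides a fixed power of

$$\Lambda=\log n+\log\log(UC).$$

*High probability* means probability at least $1-n^{-\gamma}$, for any constant $\gamma$ chosen in advance.

Our machine is a *word RAM*. A word has at least $\log(mUC)$ bits, enough to hold an input number. Addition, subtraction, comparison, shifts, bitwise Boolean operations, and drawing a random word take unit time. We use only $L$ bits of each word, where $L$ is the largest power of two not exceeding $\log(mUC)$. Thus we gain nothing from words longer than the input requires.

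The published bounds fall into two groups. In the first are the classical scaling methods, which descend from the work of Edmonds and Karp [10]. These include the $O(nm\log(n^2/m)\log(nC))$ bound of Goldberg and Tarjan [13], the $O(nm\log\log U\log(nC))$ double scaling bound of Ahuja, Goldberg, Orlin, and Tarjan [1], and Orlin's strongly polynomial bound of $O(m\log n\,(m+n\log n))$ [19]. None of them is below $nm$.

In the second group are the interior point methods. Lee and Sidford [16] obtained $O(m\sqrt n\log^{O(1)}(nUC))$ time. Chen et al. [6] obtained $m^{1+o(1)}\log U\log C$ time, and van den Brand et al. [5] matched this deterministically. Recently Wice [26] obtained $O(m\log^{O(1)}(nUC))$ expected time. These bounds are excellent for short numbers, but they too reach $nm$ once the numbers have $n$ bits.

This raises the question of whether one can get polynomially below $nm$ without paying for the length of the numbers. We show that on the word RAM one can: for integer data, a minimum-cost circulation can be found with high probability in $\tilde O(m\sqrt n)$ time. Up to powers of $\Lambda$, this improves the bound of [1] by a factor of $\sqrt n\log(nC)$. It improves every bound above by a polynomial factor whenever $n^{1/2+\delta}\le\log(UC)\le2^{n^{o(1)}}$, for any fixed $\delta>0$. For shorter numbers, a variant runs in $\tilde O(m\log(UC))$ time.

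The reason such a bound is possible is that long numbers come with long words. A machine that adds $L$-bit numbers in one step can also do $L$ unrelated bit operations in one step. We show that it can therefore solve a flow problem with small numbers in $\tilde O(\sqrt n\,(m/L+1))$ time. To profit from this, we need a scaling method whose number of rounds is both $O(L)$ and $\tilde O(m)$. Nesting one scaling loop in another gives about $\log U\log C$ rounds, which is too many. We must also set up each round without reading all the input numbers. Our algorithm has four parts:

1. A test, itself a flow problem, that lowers for each arc either a bound on its optimal flow or a bound on its optimal reduced cost.
2. A single scaling loop that applies the test at many scales at once and adds a scale only when one is needed.
3. A simulation of parallel algorithms on the bits of words.
4. A hierarchy of tables of fingerprints that supplies the data for the tests.

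Each part has antecedents. The test is a proximity argument of the kind introduced by Tardos [23]. Contraction comes from [19], and Becker, Karrenbauer, and Mehlhorn [4] use contraction and deletion to keep numbers short. Grouping variables by scale is the idea behind the layered method of Vavasis and Ye [24], and measuring progress by bounds on individual variables is due to Chubanov [9]. The linear programming algorithm described in [17] also records a scale only on meeting it. Word parallelism was applied to graph problems in [7,11], and the simulation we use follows [2,8].

Section 2 passes to a transportation problem with a unique solution. Section 3 gives the test, and Section 4 gives the scaling algorithm and bounds its number of rounds. Section 5 shows how to solve the tests. Section 6 shows how to form them and proves the main theorem. Section 7 has some closing remarks.

## 2. Reduction to a Transportation Problem

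We remove the capacities by Wagner's transformation [25], as is done in [1]. The new graph $G'$ has vertex set $V\cup E$. For each $e=(v,w)\in E$ it has an arc $(e,w)$ of cost $c(e)$ and an arc $(e,v)$ of cost zero. We call its arc set $A$. Vertex $e\in E$ has *demand* $d(e)=-u(e)$. Vertex $v\in V$ has demand $d(v)$ equal to the total capacity leaving $v$ in $G$.

A function $x$ on $A$ *meets* $d$ if its net inflow at every vertex equals the demand. It is *feasible* if in addition $x\ge0$. Setting $f(e)=x(e,w)$ gives a cost-preserving correspondence between feasible flows and circulations. Every feasible flow is at most $U$ on each arc. The number $N=3m$ bounds both the number of vertices and the number of arcs of $G'$.

A cycle may traverse arcs in either direction, and a sum around a cycle counts backward arcs negatively. To *reprice* a function $g$ on the arcs by a function $p$ on the vertices is to replace $g(v,w)$ by $g(v,w)+p(v)-p(w)$. Repricing preserves sums around cycles. An *optimal pair* $(x^*,s^*)$ consists of a feasible flow $x^*$ and a repricing $s^*\ge0$ of the costs such that $x^*(a)s^*(a)=0$ for every arc $a$. By duality, a feasible flow has minimum cost exactly when it belongs to an optimal pair.

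We make the optimal flow unique by isolation [18], in a form that does not depend on the capacities [12]. Let $R=m^{O(1)}$ be a large power of two. Multiply all costs in $G'$ by the least power of two exceeding $NR$. Then add to each an independent uniform element of $\{1,\dots,R\}$.

**Lemma 2.1.** A flow that is optimal for the new costs is optimal for the old ones. With probability at least $1-N/R$, there is only one such flow.

*Proof.* The added terms sum to at most $NR$ around a simple cycle. Hence a cycle of negative old cost has negative new cost, which gives the first claim.

Call an arc *ambiguous* if one optimal flow is zero on it and another is positive. Fix all the random terms except that of arc $a$. If $a$ is ambiguous for some value of its term, then no optimal flow uses $a$ for any larger value. So $a$ is ambiguous with probability at most $1/R$. Distinct vertices of the feasible polytope have distinct supports. Thus the optimum is unique if no arc is ambiguous. □

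From now on $c$ denotes the new costs, and we assume that the optimal flow $x^*$ is unique. It is then integral, and its support is a forest. Given the support, we can compute $x^*$ with $O(m)$ additions by repeatedly removing a leaf. Our task is therefore to find the support.

Let $C'=m^{O(1)}C$ bound the absolute values of the new costs. Let $Q$ be the least power of two with $Q\ge18N^3$. Let $K$ be the least positive integer with $Q^K\ge\max\{U,3NC'\}$. Note that

$$K\log Q=O(L).\tag{1}$$

We call an optimal pair *bounded* if $s^*\le Q^K$ on every arc.

**Lemma 2.2.** A bounded optimal pair exists. If $x^*(a)=0$, there is one with $s^*(a)\ge1$.

*Proof.* The residual graph of $x^*$ has no negative directed cycle. If $x^*(a)=0$, then by uniqueness each of its simple directed cycles through $a$ has cost at least one. So we can lower the cost of $a$ by one without creating a negative cycle.

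With or without this change, take as prices the distances from a new vertex that has a zero-cost arc to every other vertex. They lie between $-N(C'+1)$ and $0$. Repricing $c$ by them gives the required $s^*$, with $s^*\le C'+N(C'+1)\le Q^K$. □

## 3. A Test That Lowers One of Two Bounds

A *test* is specified by two positive units $\Delta$ and $\varepsilon$ and a partition of $A$ into sets $A^+$, $A^0$, and $A^-$. A *cluster* is a connected component of the graph on $V\cup E$ formed by $A^+$, ignoring directions. The *test graph* $H$ is obtained by contracting every cluster, deleting $A^-$, and discarding the clusters that meet no arc of $A^0$. It may have loops and parallel arcs.

We label $H$ with integers. The *demand label* of a cluster $X$ is

$$\bar d(X)=\sum_{v\in X}\lfloor d(v)/\Delta\rfloor .$$

Choose a spanning forest $F$ of $A^+$, and extend it to a spanning forest of $A^+\cup A^0$. Reprice $\lfloor c/\varepsilon\rfloor$ so that it vanishes on the larger forest. The resulting value $\bar c(a)$ is the *cost label* of $a\in A^0$. Each cost label is zero or is the sum of $\lfloor c/\varepsilon\rfloor$ around a simple cycle of $G'$.

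Choose a root in each component of $H$. Let $\hat d$ agree with $\bar d$ except at the roots, where it is adjusted so that it sums to zero on each component. Put

$$\eta=3N,\qquad \lambda=2\eta N .$$

Let $\phi_a$ be a continuous function with slope $\bar c(a)-\lambda$ to the left of $\lambda$ and slope $\bar c(a)+\eta$ to the right. It is convex. The *test problem* is to

$$\text{minimize }\sum_{a\in A^0}\phi_a(x(a))\quad\text{over all }x\ge-\eta\text{ that meet }\hat d\text{ in }H.\tag{2}$$

We say that the test *fits* an optimal pair if $x^*\le\Delta$ on $A^-$ and $s^*\le\varepsilon$ on $A^+$.

**Lemma 3.1.** Suppose the test fits $(x^*,s^*)$. Then in $H$ there are a function $x'$ meeting $\hat d$ and a repricing $s'$ of $\bar c$ such that, on $A^0$,

$$|x'-x^*/\Delta|\le\eta,\qquad |s'-s^*/\varepsilon|\le\eta .$$

*Proof.* Restrict $x^*/\Delta$ to $A^0$. Its net inflows differ from the demand labels by amounts whose absolute values total at most $3N$. Rounding contributes at most one per vertex of $G'$, and each deleted arc contributes at most one at each end. Correct the difference at each nonroot cluster along a spanning tree path to the root. This gives $x'$ and changes no arc by more than $3N$.

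Next let $p^*$ be the prices that define $s^*$, and reprice $\lfloor c/\varepsilon\rfloor$ by $p^*/\varepsilon$. The result lies between $s^*/\varepsilon-1$ and $s^*/\varepsilon$, so its absolute value is at most one on $A^+$. A second repricing, by prices of absolute value at most $N-1$, makes it vanish on $F$. Call the outcome $s'$. It is within $2N-1$ of $s^*/\varepsilon$. Both $s'$ and $\bar c$ come from repricings of $\lfloor c/\varepsilon\rfloor$ that vanish on $F$. They therefore differ by prices that are constant on each cluster. □

In particular $x'\ge-\eta$ and $s'\ge-\eta$. The first inequality shows that (2) is feasible, and the second that it is bounded below.

**Theorem 3.2.** Suppose the test fits $(x^*,s^*)$. Let $x$ be any optimal solution of (2), and let $e\in A^0$.

(i) If $x(e)<\lambda$, then $x^*(e)\le Q\Delta$.

(ii) If $x(e)\ge\lambda$, then $s^*(e)\le Q\varepsilon$.

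*Proof.* The optimality conditions for (2) give a repricing $s$ of $\bar c$ such that on every arc

$$s\ge-\eta,\qquad x<\lambda\Rightarrow s\ge\lambda,\qquad x>\lambda\Rightarrow s=-\eta,\qquad s>\lambda\Rightarrow x=-\eta.\tag{3}$$

Take $x'$ and $s'$ from Lemma 3.1. Since $x^*s^*=0$, on every arc

$$x'\le\eta\quad\text{or}\quad s'\le\eta.\tag{4}$$

The function $x'-x$ has zero net inflow everywhere, and $s'-s$ sums to zero around every cycle.

(i) By (3), $s(e)\ge\lambda$. Suppose that $x'(e)-x(e)>N(\lambda+\eta)$. Decompose $x'-x$ into at most $N$ flows around simple cycles, each agreeing with $x'-x$ in sign. One of these cycles traverses $e$ forward and carries more than $\lambda+\eta$.

On a forward arc of this cycle $x'>\lambda$. So $s'\le\eta$ by (4), and $s'-s\le2\eta$. On $e$ itself, $s'-s\le\eta-\lambda$. On a backward arc $x>\lambda$, so $s=-\eta$ and $s'-s\ge0$. The sum of $s'-s$ around the cycle is thus at most $2\eta(N-1)+\eta-\lambda<0$, a contradiction. Hence

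$$x^*(e)/\Delta\le x'(e)+\eta\le(N+1)(\lambda+\eta)\le18N^3\le Q .$$

(ii) By (3), $s(e)\le\lambda$. Suppose that $s'(e)-s(e)>N(\lambda+\eta)$. Write $(s'-s)(v,w)=p(v)-p(w)$. The function $p$ takes at most $N$ values. So between its values at the two ends of $e$, some two consecutive values differ by more than $\lambda+\eta$. Let $Y$ be the set of vertices of $H$ whose prices lie above this jump.

On an arc leaving $Y$ we have $s'>\lambda$. So $x'\le\eta$ by (4), and $x'-x\le2\eta$. Arc $e$ leaves $Y$, and on it $x'-x\le\eta-\lambda$. On an arc entering $Y$ we have $s>\lambda$, so $x=-\eta$ and $x'-x\ge0$. The net outflow of $x'-x$ from $Y$ is thus at most $2\eta(N-1)+\eta-\lambda<0$, a contradiction. Hence $s^*(e)/\varepsilon\le(N+1)(\lambda+\eta)\le Q$. □

Theorem 3.2 makes no assumption about the sizes of the labels. They affect only the time needed to solve (2). This is what allows us to skip scales.

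## 4. A Generic Scaling Algorithm

The algorithm maintains two sets of *marked* integers, the *flow levels* and the *cost levels*:

$$\cdots<i_{-1}<i_0<i_1<\cdots,\qquad \cdots<j_{-1}<j_0<j_1<\cdots .$$

They are indexed so that $i_0=j_0=0$. Initially each set consists of all integers at most $0$ and all integers at least $K$. A *gap* is a maximal nonempty run of unmarked integers.

The algorithm also maintains an integer $t$ and an integer *rank* $r(a)$ for each arc. Initially $t=2$ and every rank is $1$. The invariant is that, for every bounded optimal pair and every arc $a$,

$$x^*(a)\le Q^{\,i_{r(a)}},\qquad s^*(a)\le Q^{\,j_{t-r(a)}}.\tag{5}$$

*Test $k$* contracts the arcs of rank at least $k+2$ and deletes those of rank at most $k-2$. Its units are

$$\Delta=Q^{\,i_{k-1}-1},\qquad \varepsilon=Q^{\,j_{t-k-1}-1}.$$

A label is *large* if its absolute value exceeds $2Q^4$.

To *mark* a new level, we insert it in its set, renumber the levels above it, and add one to $t$. If it is a flow level, we also add one to the rank of each arc $a$ whose level $i_{r(a)}$ was renumbered. To *bisect* a gap is to mark a median of it. The algorithm repeats the following steps.

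*Step 1 (form tests).* If $t=-1$, stop and return the arcs of nonnegative rank. Otherwise form test $k$ for every $k$ that is the rank of some arc.

*Step 2 (refine).* If no label is large, go to Step 3. Otherwise choose one large label, say in test $k$. If it is a demand label, bisect each gap of flow levels between $i_{k-1}$ and $i_{k+1}$. If it is a cost label, bisect each gap of cost levels between $j_{t-k-1}$ and $j_{t-k+1}$. In either case there are at most two such gaps. Go to Step 1.

*Step 3 (advance).* Solve all the test problems. For each arc $a$, subtract one from $r(a)$ if $x(a)<\lambda$ in the solution of test $r(a)$. Subtract one from $t$ and go to Step 1.

A *round* is an execution of Step 3. A *move* is a round or the marking of one level. Each arc lies in at most three test graphs, so the tests formed in Step 1 have total size $O(N)$.

**Lemma 4.1.** The algorithm maintains (5).

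*Proof.* The invariant holds initially because $i_1=j_1=K$. Marking a level leaves the first bound in (5) unchanged and does not decrease the second.

Consider a round and an arc $a$ of rank $k$. Levels are distinct integers, so $i_{k-2}\le i_{k-1}-1$ and $j_{t-k-2}\le j_{t-k-1}-1$. By (5), test $k$ fits every bounded optimal pair. If $x(a)<\lambda$, Theorem 3.2 gives $x^*(a)\le Q^{i_{k-1}}$, and the round lowers $r(a)$ while preserving $t-r(a)$. Otherwise the theorem gives $s^*(a)\le Q^{j_{t-k-1}}$, and the round lowers $t-r(a)$ while preserving $r(a)$. □

To count the marked levels we use an observation due to Goemans (see [22]), whose short proof we include. A *signed sum* of a list of numbers is a combination of them with coefficients in $\{-1,0,1\}$. The *order* of a nonzero number $z$ is $\lceil\log_Q|z|\rceil$.

**Lemma 4.2.** The nonzero signed sums of $N$ numbers have $O(N\log N)$ distinct orders.

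*Proof.* Take every second order that occurs, and choose a positive signed sum of each. Suppose there are $h$ of these. In increasing order, each is more than twice its predecessor, so their $2^h$ subset sums are distinct. Each subset sum is an integer combination of the $N$ numbers with coefficients between $-h$ and $h$. Thus $2^h\le(2h+1)^N$, which gives $h=O(N\log N)$. □

Call an integer *critical for flows* if it equals $\ell-2$ or $\ell-3$, where $\ell$ is the order of a signed sum of demands. Define *critical for costs* in the same way from the costs.

**Lemma 4.3.** Whenever Step 2 finds a large label, it bisects a gap that contains a critical integer of the corresponding kind.

*Proof.* Suppose $\bar d(X)$ is large in test $k$, and let $z$ be the total demand of $X$. Rounding changes $z/\Delta$ by at most $N$, so $|z|>Q^4\Delta$. Every arc with exactly one end in $X$ has rank at most $k+1$, so (5) gives $|z|\le NQ^{i_{k+1}}$. The order $\ell$ of $z$ therefore satisfies

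$$i_{k-1}+4\le\ell\le i_{k+1}+1 .$$

Both $\ell-3$ and $\ell-2$ lie strictly between $i_{k-1}$ and $i_{k+1}$. At most one of them equals $i_k$, so one lies in a gap that is bisected.

Suppose instead that a cost label is large, and let $z$ be the cost of the cycle that defines it. Again $|z|>Q^4\varepsilon$. Now $z$ is also the sum of $s^*$ around the cycle, all of whose arcs have rank at least $k-1$. By (5), $|z|\le NQ^{j_{t-k+1}}$, and the same argument applies. □

**Theorem 4.4.** The algorithm returns the support of $x^*$. The number $\rho$ of moves satisfies $\rho<4K$ and $\rho=O(N\log N\log(2K))$. In particular $\rho=O(L)$ and $\rho=\tilde O(m)$.

*Proof.* Each marking raises $t$ by one and each round lowers it by one. So if $h$ levels are marked, there are $h+3$ rounds and $\rho=2h+3$. By Lemma 4.3, every return to Step 1 follows at least one move.

Only $2(K-1)$ levels are unmarked at the start, which proves termination and the first bound. Bisecting a gap at least halves it, so a given integer lies in a bisected gap of each kind at most $\log(2K)$ times. Lemmas 4.2 and 4.3 now give the second bound. The last two bounds follow by (1).

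At termination $t=-1$. If $r(a)<0$, then (5) gives $x^*(a)<1$, so $x^*(a)=0$. If $r(a)\ge0$, then $s^*(a)<1$ in every bounded optimal pair, so $x^*(a)>0$ by Lemma 2.2. □

## 5. Use of Word Parallelism

An array of $S$ records is *packed* if it is stored as bit strings of length $S$, where the $h$th string holds bit $h$ of every record. Each string occupies $\lceil S/L\rceil$ words. By a PRAM we mean a parallel random-access machine with concurrent reads and writes, the usual arithmetic instructions, and random bits.

The next lemma combines two familiar techniques: sorting within words [2] and simulating a PRAM by sorting [8].

**Lemma 5.1.** Consider a PRAM with $S$ processors, $S$ memory cells, and words of $\beta\ge\log S$ bits. If its state is packed, one of its steps can be simulated on the word RAM in $\lceil S/L\rceil(\beta+\log L)^{O(1)}$ time.

*Proof.* Running a Boolean circuit on the bit strings applies it to all records at once. One local instruction, including its selection by the processor's program counter, is a circuit of size $\beta^{O(1)}$. Random bits come from random words.

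Shifting the strings shifts the array by any desired number of positions. The array of position numbers consists of periodic strings, which can be built by repeated doubling. Each stage of Batcher's sorting network [3] compares records a fixed distance apart, in a pattern determined by their positions. Hence we can sort with $O(\log^2S)$ shifts and circuit applications.

To serve the reads, sort the requests together with the memory cells by address, placing each cell before its requests. Copy each cell's contents to its requests by $O(\log S)$ shifts of doubling length, and sort back. To serve the writes, sort in the same way and let each cell take the value of the request that follows it, if there is one. □

A *pass* over $S$ records is a PRAM computation with $\tilde O(S)$ processors and cells, words of $\tilde O(1)$ bits, and $\tilde O(1)$ steps. We always have $\log S=O(\Lambda)$. By Lemma 5.1, a pass takes $\tilde O(\lceil S/L\rceil)$ time. Within this time we can also copy a block of $S$ consecutive records out of a longer packed array, or append it to one. One pass suffices for sorting, prefix computations, connected components, spanning forests, and sums along the root paths of a forest [14].

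We solve the test problems with the following result.

**Theorem 5.2** (Lee and Sidford [16], using the linear system solver of [20]). Let a network have $n'$ vertices, $m'$ arcs, and integer capacities and costs of magnitude at most $B$. With constant probability, a minimum-cost maximum flow can be found in $O(\sqrt{n'}\log^{O(1)}(m'B))$ parallel time and $O(m'\sqrt{n'}\log^{O(1)}(m'B))$ work.

We also use the form of their algorithm. It is a path-following method with $O(\sqrt{n'}\log^{O(1)}(m'B))$ iterations. An iteration does $O(m'\log^{O(1)}(m'B))$ work in polylogarithmic parallel time, on numbers of polylogarithmic length, and hands $O(m')$ numbers to the next. Thus the algorithm needs only $O(m'\log^{O(1)}(m'B))$ processors and memory cells.

**Lemma 5.3.** Given the tests in packed form, a round can be carried out in $\tilde O(\sqrt n\,\lceil m/L\rceil)$ time, with error probability at most $(mL)^{-\gamma}$ for any constant $\gamma$.

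*Proof.* Consider one test, with $m'$ arcs. Shift each variable by $\eta$ and represent the two pieces of $\phi_a$ by two parallel arcs. This turns (2) into an ordinary minimum-cost flow problem. In a basic optimal solution, no flow exceeds the sum of the absolute demands and the finite capacities. No label is large, so this sum is $m^{O(1)}$, and we may impose it as a capacity.

We next reduce the number of vertices to $O(n)$. At most $n$ clusters contain a vertex of $V$. Any other cluster is a single element of $E$ and meets one or two arcs. If it meets one, the flow on that arc is forced. If it meets two, their flows have a fixed sum. After an adjustment of demands, they then act as one arc whose cost is convex with at most three linear pieces. Loops can be optimized separately.

Thus each arc $(v,w)$ of $G$ gives at most three ordinary arcs between the clusters of $v$ and $w$. To avoid parallel arcs, attach these to three different copies of $v$ and of $w$. Join each copy that is used to its cluster by two opposite arcs of zero cost and ample capacity. Finally, express the demands by a source and a sink. The resulting network has $O(n)$ vertices, $O(m')$ arcs, and numbers of magnitude $m^{O(1)}$. One pass converts all the tests, and another converts the solutions back.

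Run $O(\log(mL))$ independent copies of the algorithm of Theorem 5.2 on each network, all in parallel. For each network, keep the cheapest output that is feasible and meets the demands. The tests have total size $O(m)$, so this takes $\tilde O(m)$ processors and cells and $\tilde O(\sqrt n)$ steps. Apply Lemma 5.1. □

By Theorem 4.4, all the rounds together take time

$$\tilde O\big(\sqrt n\,(\rho m/L+\rho)\big)=\tilde O(m\sqrt n).\tag{6}$$

The first term is bounded using $\rho=O(L)$ and the second using $\rho=\tilde O(m)$.

## 6. Use of Fingerprints

It remains to implement Step 1. We cannot afford even one operation per input number in each move. We therefore compute the labels modulo a random prime, in the manner of Karp and Rabin [15]. We keep the residues in tables of geometrically increasing size, much as in the oblivious simulation of a Turing machine [21].

Let $\pi$ be a uniformly random prime between $P$ and $2P$, where $P$ is a sufficiently large fixed power of $mL$. Sampling and primality testing find one in $\tilde O(1)$ time with high probability. Residues modulo $\pi$ have $O(\Lambda)$ bits.

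A move changes each of $r(a)$ and $t-r(a)$ by at most one. Since $\rho<4K$, every level that defines a unit of a test lies between $-4K$ and $5K$. We ignore all other levels. The marks on the remaining ones form an array of $O(K)=O(L)$ records, so a pass over them takes $\tilde O(1)$ time.

**Lemma 6.1.** In $\tilde O(m)$ time we can compute the residues of $\lfloor z/Q^{i-1}\rfloor$, for all demands and costs $z$ and all $i$ between $-4K$ and $5K$, as a packed array ordered by $i$.

*Proof.* Laid side by side, the demands and costs already form a packed array of $O(NL)$ one-bit records. Write each number in base $Q$, giving a negative number the leading digit $-1$ and nonnegative digits thereafter. Each floor is $Q$ times the floor for the next larger $i$, plus one digit. So the residues are obtained by a prefix computation on affine maps modulo $\pi$, followed by a sort. This is a pass over $O(NL)$ records. □

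A *summary* of a level is a graph obtained from $G'$ by contracting a set of arcs, deleting another, and discarding the clusters that meet no remaining arc. The remaining arcs keep their names. The graph is labeled with residues, as follows.

* For a flow level $i$, a cluster carries the sum of $\lfloor d(v)/Q^{i-1}\rfloor$ over its vertices.
* For a cost level $j$, the arcs carry an integer repricing of $\lfloor c/Q^{j-1}\rfloor$ that vanishes on some spanning forest of the contracted arcs.

The *full summary* contracts and deletes nothing. By Lemma 6.1, it can be fetched in $\tilde O(\lceil m/L\rceil)$ time.

**Lemma 6.2.** Given a collection of summaries, one pass suffices to contract and delete any further specified arcs in each.

*Proof.* In each summary, find the components of the newly contracted arcs and a spanning forest of them. For a flow level, add the labels within each component. For a cost level, compute by root path sums the prices that make the new forest arcs zero, and reprice. These prices are constant on the old clusters, so the old forest arcs stay zero. The two forests together form a spanning forest of all the contracted arcs.

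A cluster that was discarded earlier meets no arc of the summary. It therefore cannot be part of a larger new cluster, and its label is not needed. □

The flow level $i_r$ *serves* test $r+1$, and the cost level $j_r$ serves test $t-r-1$, whether or not that test is formed. The *offset* of arc $a$ from a level that serves test $k$ is $r(a)-k$. Thus the test contracts the arcs of offset at least $2$ and deletes those of offset at most $-2$.

**Lemma 6.3.** A move changes the offset of an arc from an already marked level by at most one.

*Proof.* In a round, each rank and each number of a served test stays the same or falls by one. In a marking, each stays the same or rises by one. □

Let $g$ be least with $2^g\ge4K$. We keep packed tables $T_0,\dots,T_g$, each holding one summary of every marked level. A summary with no arcs takes no space. Table $T_g$ holds the full summaries. Number the moves from zero. The tables are maintained by two rules.

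*Refresh.* Before each move, and before any execution of Step 1 that leads to it, do the following for $h=g-1,\dots,0$ in turn. If $2^h$ divides the number of the move, replace $T_h$ by a copy of $T_{h+1}$. In each summary of the copy, contract the arcs of offset at least $2^h+2$ and delete those of offset at most $-2^h-2$.

*Append.* When a level is marked, append its full summary to every table.

Offsets are not stored. They are computed from the current ranks and marks during the pass that needs them.

**Lemma 6.4.** All the test graphs, with their labels modulo $\pi$, can be formed in $\tilde O(m)$ total time.

*Proof.* We claim that whenever Step 1 is executed, every arc contracted in a summary of $T_h$ has offset at least $2$ from its level. Likewise, every deleted arc has offset at most $-2$. This is vacuous for $T_g$. For $h<g$, an arc removed at the last refresh of $T_h$ satisfies the claim by Lemma 6.3, since fewer than $2^h$ moves have followed. Any other removed arc was already removed in $T_{h+1}$. That table has not been refreshed since, so the claim follows by downward induction on $h$.

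By the claim and Lemma 6.2, one pass over a copy of $T_0$ produces the graph of each test twice, once from each level that serves it. The first copy has the demand labels. Repricing the second along a spanning forest gives the cost labels. The two copies are matched through the names of their arcs.

Distinct levels of the same kind serve distinct tests. So just after a refresh of $T_h$, each arc remains in $O(2^h)$ of its summaries. At most $2^h$ full summaries are appended before the next refresh. Hence $T_h$ always has $O(2^hN)$ records, and this holds for $T_g$ as well. The refreshes of $T_h$ take time

$$\tilde O\big((1+\rho/2^h)\,\lceil2^hN/L\rceil\big)=\tilde O\big(N+\rho N/L+\rho\big)=\tilde O(m),$$

by Theorem 4.4 and the bound $2^h=O(L)$. There are $O(\Lambda)$ tables. The appends, the passes over $T_0$, and the updates of ranks and marks take $\tilde O(\lceil m/L\rceil)$ time per move, which is again $\tilde O(m)$ in all. □

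We decode a label by taking the representative of its residue that is closest to zero. We declare the label large if this representative is large.

**Lemma 6.5.** With high probability, every large label is declared large and every other label is decoded exactly.

*Proof.* Labels that are not large are decoded exactly, since $\pi>4Q^4$.

Fix all random choices except $\pi$. Consider the run in which the tables hold exact integers in place of residues. This run does not depend on $\pi$. The choices of forests and roots do not depend on labels, so the actual run agrees with it until a large label is decoded wrongly.

The exact run examines $O(NK)$ labels, each of $O(L)$ bits by (1). A large label $z$ is decoded wrongly only if $\pi$ divides one of the nonzero integers $z-y$ with $|y|\le2Q^4$. Each of these has $O(L)$ prime factors. Thus only $O(NKQ^4L)$ primes cause an error. For $P$ a large enough power of $mL$, these form at most an $n^{-\gamma}$ fraction of the primes between $P$ and $2P$. □

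**Theorem 6.6.** Let a network have integer capacities and costs. On a word RAM with words of at least $\log(mUC)$ bits, a minimum-cost circulation can be found with high probability in time

$$O\big(m\sqrt n\,(\log n+\log\log(UC))^{O(1)}\big).$$

*Proof.* Building $G'$, perturbing its costs, and packing its list of arcs take $\tilde O(m)$ time. Run the algorithm of Section 4. Steps 1 and 2 take $\tilde O(m)$ time in all, by Lemmas 6.1 and 6.4. Step 3 takes $\tilde O(m\sqrt n)$ time in all, by (6). By Theorem 4.4 the output is the support of $x^*$, from which we obtain the circulation in $\tilde O(m)$ time.

The only sources of error are the search for $\pi$ and Lemmas 2.1, 5.3, and 6.5. There are $O(L)$ rounds, so a union bound gives the claimed probability. To make the time bound hold even after an error, we halt any run that exceeds it. □

When the numbers are short, it is better to solve the tests sequentially. Wice [26, Theorem 2.1] finds a minimum-cost flow in a multigraph with $n'$ vertices, $m'$ arcs, and integer data of magnitude at most $B$ in $O((n'+m')\log^{O(1)}(n'+B))$ expected time.

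**Corollary 6.7.** Under the assumptions of Theorem 6.6, a minimum-cost circulation can be found with high probability in $\tilde O(m\min\{\sqrt n,\log(UC)\})$ time.

*Proof.* For the second term, unpack the tests in each round and solve them by Wice's algorithm. Restart any call that takes twice its expected time bound, allowing $O(\log(mL))$ attempts. A round then takes $\tilde O(m)$ time, and there are $O(K)=O(\log(UC))$ rounds. □

## 7. Remarks

On the word RAM, minimum-cost circulations with integer data can be found with high probability in $\tilde O(m\sqrt n)$ time, with $U$ and $C$ entering only through a power of $\log\log(UC)$. The algorithm may err with small probability. It works on the binary digits of the input, so it is not strongly polynomial and does not apply to real-valued data. For polynomially bounded $U$ and $C$ it offers no gain over [26]. The hidden logarithmic factors are large, and we make no claim of practicality.

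The factor $\sqrt n$ comes only from Theorem 5.2. Everything outside Step 3 takes $\tilde O(m)$ time. Suppose that flow problems with $O(n)$ vertices and polynomially bounded numbers could be solved in $D$ parallel steps, with nearly linear processors and memory. The same proof would then give a bound of $\tilde O(mD)$. Progress on parallel algorithms for small numbers thus translates directly into faster sequential algorithms for large ones.

Two questions remain. The first is whether the factor involving $\log\log(UC)$ can be removed. It arises from bisecting gaps, from the length of the fingerprints, and from sorting within words. The second is whether $m\sqrt n\log^{O(1)}n$ operations suffice when the input numbers may only be added and compared.
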